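\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\hy}{\hat{\boldsymbol{y}}}

\begin{document}

\title{A Short Convergence Proof for Age-Aware Partial Gradient Updates Over the Air}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning (OTA-FL), only a few gradient entries can be uploaded per round.
The AgeTop-$k$ strategy of Du, Zhu, Li, and Yang picks them by magnitude and age, and comes with a convergence bound for smooth non-convex losses.
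We give a short proof of that bound, with its right-hand side reduced by at least half and with no assumption on data heterogeneity.
The proof splits the gradient into two orthogonal parts: the decrease of the loss controls the transmitted part, and the compression property controls the rest.
The original analysis asserts this compression property without proof.
We show by a counterexample that it has to be read as a hypothesis, since the bound can fail without it.
We also prove that the hypothesis is unnecessary when at most half of the entries are sent, or when the magnitude ratio $\beta$ is at most two.
Neither threshold can be raised.
\end{abstract}

\section{Introduction}

Over-the-air (OTA) computation \cite{nazer} lets the wireless channel add up the gradients of the clients in federated learning (FL) \cite{sery}.
Each entry occupies one waveform, so a large model calls for sparsification with a mask shared by all clients.
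Du, Zhu, Li, and Yang \cite{du} introduced AgeTop-$k$, which builds this mask from the magnitudes and ages of previously received entries.
Their main theorem bounds the time average of the expected squared gradient norm.

The existing analyses of AgeTop-$k$ treat the received signal as a perturbation of the full update.
The proof in \cite{du} adds and subtracts a multiple of the full gradient and applies Young's inequality.
It then splits the resulting error into a fading term and a compression term, and estimates these using independence across clients and bounded heterogeneity.
A multi-antenna extension to strongly convex losses \cite{elshazly} uses a similar error splitting.
Both papers take their compression constant from the analysis of rAge-$k$ \cite{mortaheb}, where the mask is computed from the very gradient that it compresses.
The later FAIR-$k$ scheme \cite{zhu} has a different update rule and is studied through a Markov model of staleness.

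More general tools are also available.
Ajalloeian and Stich \cite{ajalloeian} obtain bounds of the same shape for biased gradients, by separating bias from noise under a step-size restriction; see also \cite{beznosikov}.
Closest to our argument is the work of Mohtashami, Jaggi, and Stich \cite{mohtashami}.
As in coordinate descent \cite{nesterov}, they first bound the masked gradient, and they pass to the full gradient through a worst-case ratio of norms.
The benefit of a shared projection for heterogeneous clients is also noted in \cite{liu}.

We borrow the idea of bounding the masked gradient first, together with the usual telescoping argument \cite{ghadimi}.
Our observation is that Pythagoras' theorem then finishes the proof, so the error of the received signal never has to be estimated.
This paper makes three contributions.
\begin{itemize}
\item We prove the theorem of \cite{du} for every step size, under fewer assumptions and with at most half the original bound (Theorem~\ref{thm:main}). The whole proof is Appendix~A.
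\item We remove the compression hypothesis for a range of parameters that includes all the experiments of \cite{du} (Theorem~\ref{thm:free}).
\item We show that it cannot be removed for all parameters, because the bound then becomes false (Theorem~\ref{thm:counter}).
\end{itemize}

\section{System Model and Algorithm}

We recall the setting of \cite{du}.
An edge server and $N$ clients with differentiable losses $f_n:\mathbb{R}^d\to\mathbb{R}$ seek to minimize
\begin{equation}
f(\bth)=\frac1N\sum_{n=1}^N f_n(\bth),
\end{equation}
whose minimum $f^*$ is finite.
In round $t$ the model is $\bth^t$, and client $n$ computes $\bg_n^t=\nabla f_n(\bth^t)$.
We write $\Delta=\E[f(\bth^0)]-f^*<\infty$.
All norms are Euclidean.

\subsection{Age-Aware Partial Gradient Update}

Fix integers $1\le k\le r\le d$.
For every coordinate, the server stores the last value received and the number of rounds since its reception, both initially zero.
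The $r$ coordinates with the largest stored magnitudes are the candidates, and the $k$ oldest candidates are selected.
The mask $\bS^t$ is the diagonal $0$--$1$ matrix with ones at the selected coordinates.

Our upper bounds use only that $\bS^t$ is a coordinate projection of rank $k$, common to all clients and fixed before the transmission in round $t$.
In particular, they hold however ties are broken.

\subsection{Model Training Over the Air}

After padding the received signal with zeros, the server performs the update
\begin{equation}\label{eq:update}
\bth^{t+1}=\bth^t-\eta\hy^t,\qquad
\hy^t=\frac1N\sum_{n=1}^N h_n^t\bS^t\bg_n^t+\bz^t,
\end{equation}
with step size $\eta>0$.
The fading gains $h_n^t$ are i.i.d.\ with mean $\mu_h>0$ and variance $\sigma_h^2$.
The vector $\bz^t$ carries $k$ centered Gaussian noise samples of variance $\sigma_z^2$ on the selected coordinates and vanishes elsewhere.
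The gains and the noise samples of a round are independent of each other and of the past.

\section{Convergence Analysis}

We first list the hypotheses, numbered as in \cite{du}, and then state the results.

\begin{definition}\label{def:comp}
Let $\gamma\in(0,1]$. The masks are \emph{$\gamma$-approximate} if, for all $n$ and $t$,
\begin{equation}\label{eq:comp}
\E\|\bg_n^t-\bS^t\bg_n^t\|^2\le(1-\gamma)\,\E\|\bg_n^t\|^2 .
\end{equation}
\end{definition}

\begin{assumption}\label{as:ratio}
For some $\beta\ge1$, the largest magnitude of an entry of each $\bg_n^t$ is at most $\beta$ times the $r$-th largest.
\end{assumption}

Inequality \eqref{eq:comp} is the compressor property of \cite{stich} evaluated at the local gradients, which is the form used in the proof in \cite{du}.
That paper asserts that Assumption~\ref{as:ratio} yields this property with
\begin{equation}\label{eq:gamma}
\gamma=\frac{k}{k+(r-k)\beta+(d-r)} .
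\end{equation}
Section~\ref{sec:counter} disproves this implication, so we state \eqref{eq:comp} as a hypothesis wherever we use it.

\begin{assumption}\label{as:smooth}
For some $L>0$ and all $\bth,\bv\in\mathbb{R}^d$,
\begin{equation}
f(\bth)\le f(\bv)+\langle\nabla f(\bv),\bth-\bv\rangle+\frac L2\|\bth-\bv\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:het}
For all $\bth\in\mathbb{R}^d$,
\begin{equation}
\frac1N\sum_{n=1}^N\|\nabla f_n(\bth)-\nabla f(\bth)\|^2\le\sigma_g^2 .
\end{equation}
\end{assumption}

\begin{assumption}\label{as:grad}
In every round $t$,
\begin{equation}
\frac1N\sum_{n=1}^N\E\|\bg_n^t\|^2\le G^2 .
\end{equation}
\end{assumption}

The main theorem of \cite{du} is the inequality $R_T\le U_T$, where\footnote{We follow the revised, four-author version of \cite{du}. The first arXiv version has different constants, with an additive term of at least $2G^2$, so its bound follows at once from $R_T\le G^2$.}
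\begin{align}
R_T&=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bth^t)\|^2,\\
U_T&=\frac{2\Delta}{\eta\mu_hT}+\frac{B_1}{\mu_h^2}+\frac{\eta LB_2}{\mu_h},\\
B_1&=2\Big(\frac{\sigma_h^2}{N}+\mu_h^2(1-\gamma)\Big)(G^2+\sigma_g^2),\\
B_2&=(\mu_h^2+\sigma_h^2)(G^2+\sigma_g^2)+k\sigma_z^2 .
\end{align}
Our bound is expressed through
\begin{equation}
V=(\mu_h^2+\sigma_h^2)G^2+k\sigma_z^2,\quad
A_T=\frac{\Delta}{\eta\mu_hT}+\frac{\eta LV}{2\mu_h}.
\end{equation}
Comparing term by term gives
\begin{equation}\label{eq:compare}
U_T\ge 2A_T+2(1-\gamma)(G^2+\sigma_g^2).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:grad} hold, and let the masks be $\gamma$-approximate for some $\gamma\in(0,1]$. Then, for all $\eta>0$ and $T\ge1$,
\begin{equation}\label{eq:main}
R_T\le A_T+(1-\gamma)G^2\le\tfrac12\,U_T .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The argument is given in Appendix~A.
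\end{IEEEproof}

\begin{remark}
The proof needs no Young inequality, no splitting of the aggregation error, no independence of the gains across clients, and no heterogeneity bound.
Dropping these steps also changes how the result reads.
In \eqref{eq:main}, the variances $\sigma_h^2$ and $\sigma_z^2$ are both multiplied by $\eta$.
With $\eta=T^{-1/2}$ we get $R_T\le(1-\gamma)G^2+\mathcal{O}(T^{-1/2})$, so compression is the only source of an error floor.
\end{remark}

The next result does not assume \eqref{eq:comp}.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:ratio}--\ref{as:grad} hold and define $\gamma$ by \eqref{eq:gamma}.
If $\gamma\le1/2$ or $\beta\le2$, then $R_T\le U_T$ for all $\eta>0$ and $T\ge1$.
The first condition is met whenever $k\le d/2$.
\end{theorem}

\begin{IEEEproof}
The argument is given in Appendix~B.
\end{IEEEproof}

\begin{remark}
For $\gamma\le1/2$ the entire proof is $R_T\le G^2\le U_T$.
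This case includes the experiments of \cite{du}, where $k=\lfloor0.2d\rfloor$.
There the original bound says no more than Assumption~\ref{as:grad}, whereas the floor $(1-\gamma)G^2$ of Theorem~\ref{thm:main} lies below $G^2$.
\end{remark}

\section{Worst-Case Results}\label{sec:counter}

\subsection{Setup}

Selection by stale magnitudes can neglect entries for a long time, as discussed in \cite{zhu}.
With the zero initialization, it can neglect them forever.
No tie-breaking rule is specified in \cite{du}; in this section, ties go to the smaller index.
As long as the stored values beyond index $r$ are zero, the candidates are $1,\dots,r$, and so those values stay zero.
By induction, no coordinate $j>r$ is ever selected, whatever the channel does.

Let $1\le s\le r<d$ and $\beta\ge1$, let $N$ be even, and take $\bth^0=\boldsymbol{0}$ and
\begin{equation}\label{eq:example}
f_n(\bth)=\beta\sum_{j=r+1}^{d}\sin\theta_j+(-1)^n\sum_{j=1}^{s}\theta_j .
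\end{equation}
The linear terms cancel in $f$, so $f$ attains its minimum and $\Delta=(d-r)\beta$.
Assumptions~\ref{as:smooth}--\ref{as:grad} hold with
\begin{equation}
L=\beta,\qquad \sigma_g^2=s,\qquad G^2=(d-r)\beta^2+s .
\end{equation}
Since $\theta_j^t=0$ for all $j>r$, each $\bg_n^t$ has $d-r$ entries equal to $\beta$, has $s$ entries equal to $(-1)^n$, and is zero elsewhere.
Thus Assumption~\ref{as:ratio} holds whenever $d-r+s\ge r$.
Moreover, for all $\eta$ and $T$,
\begin{equation}\label{eq:exR}
R_T=(d-r)\beta^2 .
\end{equation}

\subsection{System Performance}

\begin{theorem}\label{thm:counter}
Suppose that $d/2<k=r<d$ and $\beta>2$, or that $(d,r,k,\beta)=(20,16,15,4)$.
Define $\gamma$ by \eqref{eq:gamma}.
For any channel parameters, there is an instance satisfying Assumptions~\ref{as:ratio}--\ref{as:grad} on which AgeTop-$k$ with $\eta=T^{-1/2}$ has $R_T>U_T$ for all large $T$.
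\end{theorem}

\begin{IEEEproof}
Use \eqref{eq:example} with $s=2r-d$. As $T\to\infty$,
\begin{equation}
U_T\to2\Big(1-\gamma+\frac{\sigma_h^2}{N\mu_h^2}\Big)\big((d-r)\beta^2+2s\big).
\end{equation}
We are free to take $N$ large, so by \eqref{eq:exR} it suffices to check
\begin{equation}\label{eq:gap}
(d-r)\beta^2-2(1-\gamma)\big((d-r)\beta^2+2s\big)>0 .
\end{equation}
If $k=r$, then $\gamma=k/d$, and the left side of \eqref{eq:gap} equals $(d-k)s(\beta^2-4)/d>0$.
In the second case $\gamma=15/23$ and $s=12$, and it equals $64-\frac{16}{23}\cdot88=\frac{64}{23}>0$.
\end{IEEEproof}

By Theorem~\ref{thm:main}, these instances violate \eqref{eq:comp}.
Hence Assumptions~\ref{as:ratio}--\ref{as:grad} alone imply neither the compression property nor the bound $R_T\le U_T$.
For $k=r<d$, Theorems~\ref{thm:free} and~\ref{thm:counter} show that they imply the bound exactly when $k\le d/2$ or $\beta\le2$.
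We do not determine the exact boundary for $k<r$.

\begin{remark}
The floor in Theorem~\ref{thm:main} is attained.
Take $s=r=k$ and $\beta=1$ in \eqref{eq:example}.
Every entry of $\bg_n^t$ is then $\pm1$, so \eqref{eq:comp} holds with $\gamma=k/d$, and $R_T=d-k=(1-\gamma)G^2$.
\end{remark}

\section{Conclusion}

We derived the convergence bound of AgeTop-$k$ from one descent inequality and one orthogonal decomposition.
The resulting bound is at most half the original one, does not involve data heterogeneity, and has a sharp error floor.
We also showed that the compression property behind the original theorem is dispensable for $k\le d/2$ or $\beta\le2$, but not in general.

\section{Appendix}

In both proofs we write $\bu^t=\nabla f(\bth^t)=\frac1N\sum_n\bg_n^t$.

\subsection{Proof of Theorem~\ref{thm:main}}

The gains and noise samples of round $t$ are independent of $(\bth^t,\bS^t)$, and the noise is centered and independent of the gains.
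Hence \eqref{eq:update} gives
\begin{align*}
\E\langle\bu^t,\hy^t\rangle&=\mu_h\E\langle\bu^t,\bS^t\bu^t\rangle=\mu_h\E\|\bS^t\bu^t\|^2,\\
\E\|\hy^t\|^2&\le\frac{\mu_h^2+\sigma_h^2}{N}\sum_{n=1}^N\E\|\bg_n^t\|^2+k\sigma_z^2\le V,
\end{align*}
where the second line uses the convexity of $\|\cdot\|^2$, the bound $\|\bS^t\bg_n^t\|\le\|\bg_n^t\|$, and Assumption~\ref{as:grad}.
By Assumption~\ref{as:smooth},
\begin{equation*}
\E f(\bth^{t+1})\le\E f(\bth^t)-\eta\mu_h\E\|\bS^t\bu^t\|^2+\frac{\eta^2LV}{2}.
\end{equation*}
Summing over $t$ and using $f\ge f^*$ bounds the transmitted part of the gradient:
\begin{equation}\label{eq:kept}
\frac1T\sum_{t=0}^{T-1}\E\|\bS^t\bu^t\|^2\le A_T .
\end{equation}
Convexity, \eqref{eq:comp}, and Assumption~\ref{as:grad} bound the remaining part:
\begin{equation*}
\E\|\bu^t-\bS^t\bu^t\|^2\le\frac1N\sum_{n=1}^N\E\|\bg_n^t-\bS^t\bg_n^t\|^2\le(1-\gamma)G^2 .
\end{equation*}
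Since $\|\bu^t\|^2=\|\bS^t\bu^t\|^2+\|\bu^t-\bS^t\bu^t\|^2$, we obtain $R_T\le A_T+(1-\gamma)G^2$, which is at most $U_T/2$ by \eqref{eq:compare}.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:free}}

As $\beta\ge1$, formula \eqref{eq:gamma} gives $\gamma\le k/d$.
If $\gamma\le1/2$, then convexity, Assumption~\ref{as:grad}, and \eqref{eq:compare} yield $R_T\le G^2\le U_T$.

Now let $\gamma>1/2$ and $\beta\le2$.
Put $m=d-k$, so that $m<k$ and $m/d\le1-\gamma<1/2$.
Fix $t$, omit it from the notation, and set
\begin{equation*}
P=\frac1N\sum_{n=1}^N\E\|\bS\bg_n\|^2,\quad
Q=\frac1N\sum_{n=1}^N\E\|\bg_n-\bS\bg_n\|^2 .
\end{equation*}
Let $\lambda$ be the $r$-th largest magnitude in $\bg_n$.
The $m$ discarded entries have magnitude at most $2\lambda$, while at least $r-m\ge k-m$ transmitted entries have magnitude at least $\lambda$.
Thus $(k-m)\|\bg_n-\bS\bg_n\|^2\le4m\|\bS\bg_n\|^2$, and so $(k-m)Q\le4mP$.
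Adding $2mQ$ to both sides gives
\begin{equation*}
Q\le\frac{2m}{d}(2P+Q)\le2(1-\gamma)(2P+Q).
\end{equation*}
Assumption~\ref{as:grad} says that $P+Q\le G^2$, and Assumption~\ref{as:het} gives
\begin{equation*}
P=\E\|\bS\bu\|^2+\frac1N\sum_{n=1}^N\E\|\bS(\bg_n-\bu)\|^2\le\E\|\bS\bu\|^2+\sigma_g^2 .
\end{equation*}
By convexity $\E\|\bu-\bS\bu\|^2\le Q$. Since $2(1-\gamma)<1$, it follows that
\begin{align*}
\E\|\bu\|^2&\le\E\|\bS\bu\|^2+Q\\
&\le2\,\E\|\bS\bu\|^2+2(1-\gamma)(G^2+\sigma_g^2).
\end{align*}
Average over $t$ and apply \eqref{eq:kept}, whose derivation did not use \eqref{eq:comp}.
Then \eqref{eq:compare} gives $R_T\le U_T$.
\hfill$\blacksquare$

\end{document}
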